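\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,mathpazo}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Quantum Local Privacy and Classical Statistical Queries\\ in Distribution-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under local differential privacy, parities can be learned from exponentially fewer uniform quantum examples than classical ones. We show that no superpolynomial advantage of this kind is available to a learner that must succeed under every input distribution. For every class of Boolean functions, four models of distribution-free learning are polynomially equivalent: locally private measurements of single quantum examples, quantum statistical queries, classical statistical queries, and classical local privacy. Here privacy is pure with constant $\epsilon$, each party speaks once, hypotheses may be improper, and running time is not counted.

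At constant error and confidence, $q$ quantum statistical queries of tolerance $\tau$ on $n$-bit inputs can be replaced by polynomially many classical ones of tolerance about $\tau^{3/2}/\sqrt{n\log q}$. The exponent $3/2$ is optimal, and quadratic forms over $\F_2$ attain it. We also determine how the advantage for parities fades. If the unknown distribution is at most $\kappa$ times the uniform one, then $\Theta(n\kappa^2/\epsilon^2)$ quantum parties are necessary and sufficient, for $\epsilon\le1$ and $\kappa\le 2^{(1/3-\Omega(1))n}$.
\end{abstract}

\section{Introduction}

A learner often cannot inspect its examples one by one. The device that reads them may be noisy, or their owners may be unwilling to disclose them. The first restriction is modelled by statistical queries (SQ), which return expectation values up to a tolerance \cite{kearns}. The second is modelled by local differential privacy (LDP), where each owner randomizes her example before releasing anything. Kasiviswanathan et al.\ \cite{klnrs} proved that the two restrictions allow the same concept classes to be learned. Both are severe, since they exclude even the class of parities \cite{kearns,bfjkmr}.

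Quantum examples \cite{bj} appear to offer a way around this barrier. Arunachalam, Grilo and Yuen \cite{agy} defined quantum statistical queries (QSQ) and used them to learn parities, juntas and DNF formulae. Angrisani and Kashefi \cite{ak} then proved that QSQ learning is equivalent to learning from LDP measurements, so these classes can also be learned privately. For parities on $n$ bits they gave a protocol with $O(n/\epsilon^2)$ parties, at constant confidence, which tolerates label noise.

These quantum algorithms are designed for the uniform distribution. In the standard PAC model, on the other hand, the distribution is arbitrary and unknown, and the classical equivalence of \cite{klnrs} covers that setting too. This leaves the question of whether the quantum advantage of \cite{ak} can be made distribution-free, for parities or for any other class. We prove that only a polynomial advantage can remain, and we find its exact exponent in the tolerance.

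\paragraph{Our contribution.}
In Section~\ref{sec:thin} we show how to hide the coherence of a quantum example by randomly thinning its distribution $D$. The result is again a legitimate quantum example, but a fixed observable distinguishes it from a classical example only to order $\|D\|_2^{2/3}$.

In Section~\ref{sec:equiv} we use this to turn any distribution-free QSQ learner of tolerance $\tau$ into an improper SQ learner with polynomially many queries and tolerance about $\tau^{3/2}$ (Theorem~\ref{thm:main}). It follows that the classical equivalence of \cite{klnrs} and the quantum equivalence of \cite{ak} describe the same family of distribution-free learnable classes (Corollary~\ref{cor:four}). These statements count queries, tolerance and parties. They make no claim about running time.

In Section~\ref{sec:quad} we prove that the exponent $3/2$ cannot be lowered. With $2^{O(n)}$ queries, distribution-free learning of quadratic forms requires tolerance $2^{-n/2\pm o(n)}$ classically, and $2^{-n/3\pm o(n)}$ quantumly.

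Finally, in Section~\ref{sec:parity} we return to the multi-party parity problem of \cite{ak}, with each party speaking once and $\epsilon\le1$. For distributions of density at most $\kappa\le2^{(1/3-\Omega(1))n}$ relative to the uniform one, the optimal number of parties is $\Theta(n\kappa^2/\epsilon^2)$ (Theorem~\ref{thm:parity}). The case $\kappa=1$ shows that the party count of (\cite{ak}, Proposition 5.1) is optimal at constant confidence. For unrestricted distributions, $\Omega(2^{2n/3}/\epsilon^2)$ parties are needed.

\paragraph{Related work.}
Servedio and Gortler \cite{sg} and Arunachalam and de Wolf \cite{adw} showed that quantum examples save little in distribution-free PAC learning, in the end only a constant factor in sample size. Their bounds go through the VC dimension, which does not govern SQ or LDP learning: parities have VC dimension $n$. Exponential QSQ lower bounds are known for particular ensembles, including uniform examples of quadratic forms \cite{ahs} and stabilizer and random-circuit states \cite{nietner}. Those works also develop general lower-bound methods in terms of quantum statistical dimensions. Theorem~\ref{thm:main} instead transfers every \emph{classical} SQ lower bound, with polynomial loss, to distribution-free QSQ learning. To our knowledge no such transfer was known.

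On the algorithmic side, quantum Fourier sampling extends to product distributions \cite{krs,caro}. Recent work on quantum local privacy includes private implementations of QSQ learners \cite{shi} and lower bounds for purity and product testing at very high privacy \cite{bnl}.

Our thinning argument is related to the observation that random subset states look Haar-random despite having nonnegative amplitudes \cite{gb,jmw}. The other tools that we borrow are credited where they are used.

\section{Preliminaries}

A concept class $\mathcal C$ is a set of functions $f:\{0,1\}^n\to\{0,1\}$. For a distribution $D$ on $\{0,1\}^n$ we write $\err_D(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$, and $\|D\|_2^2=\sum_xD(x)^2$ is the collision probability. The operator norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the singular values.

\subsection{Quantum examples and statistical queries}

The quantum example and the classical example of $f$ under $D$ are
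\[
\ket{\psi_{f,D}}=\sum_x\sqrt{D(x)}\,\ket{x,f(x)},\qquad
\rho_{f,D}=\sum_xD(x)\proj{x,f(x)}.
\]
We write $\psi_{f,D}=\proj{\psi_{f,D}}$. A $\mathsf{QStat}$ query of tolerance $\tau$ is a Hermitian $M$ with $\|M\|\le1$. Any number within $\tau$ of $\Tr(M\psi_{f,D})$ is a valid answer. A $\mathsf{Stat}$ query is a function $\phi:\{0,1\}^{n+1}\to[-1,1]$, and any number within $\tau$ of $\E_{x\sim D}\,\phi(x,f(x))$ is a valid answer. Thus $\mathsf{Stat}$ queries are the diagonal $\mathsf{QStat}$ queries. An oracle may choose among the valid answers on the basis of the interaction so far.

\begin{definition}[Distribution-free learner]
A $(q,\tau,\alpha,\beta)$-QSQ learner for $\mathcal C$ is a randomized algorithm that makes at most $q$ adaptive $\mathsf{QStat}$ queries of tolerance $\tau$ and outputs a function $h:\{0,1\}^n\to\{0,1\}$. For every $f\in\mathcal C$, every $D$ and every valid oracle, it must achieve $\err_D(h)\le\alpha$ with probability at least $1-\beta$. SQ learners are defined in the same way with $\mathsf{Stat}$ queries.
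\end{definition}

The hypothesis need not lie in $\mathcal C$. A learner for tolerance $\tau$ is also a learner for any smaller tolerance.

\subsection{Locally private protocols}

A POVM $\mathcal M=\{\mathcal M_y\}$ with finitely many outcomes is $\epsilon$-LDP if $\Tr(\mathcal M_y\rho)\le e^\epsilon\Tr(\mathcal M_y\sigma)$ for all $y$ and all states $\rho,\sigma$. In a \emph{quantum $\epsilon$-LDP protocol}, each of $N$ parties holds one copy of $\psi_{f,D}$. The parties speak in turn. Each applies an $\epsilon$-LDP measurement, which may depend on public coins and on earlier messages, and announces the outcome. A hypothesis is then computed from the transcript. This is the access model of (\cite{ak}, Section 4). In a \emph{classical} protocol, each party holds an independent sample $(x,f(x))$ and applies an $\epsilon$-LDP randomizer to it.

We use the following two results for $\epsilon\le1$.
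\begin{enumerate}
\item[(S1)] (\cite{ak}, Theorem 4.2.) The outcome of an $\epsilon$-LDP measurement can be sampled to within total variation distance $\beta$ with an expected number $O(1)$ of $\mathsf{QStat}$ queries of tolerance $\Theta(\beta)$.
\item[(S2)] (\cite{klnrs}, Lemma 5.6.) A $\mathsf{Stat}$ query of tolerance $\tau$ can be answered, with failure probability $\beta$, by a classical $\epsilon$-LDP protocol with $O(\log(1/\beta)/(\epsilon\tau)^2)$ parties.
\end{enumerate}

\subsection{Overlaps with phase states}

For a Boolean function $g$, let $\ket{\chi_g}=2^{-n/2}\sum_x(-1)^{g(x)}\ket x$, and let $\ket-=(\ket0-\ket1)/\sqrt2$. Given $f$ and $D$, define
\begin{equation}\label{eq:F}
F(g)=2\,\Tr\big[(\proj{\chi_g}\otimes\proj-)\,\psi_{f,D}\big]
=2^{-n}\Big(\sum_x\sqrt{D(x)}\,(-1)^{f(x)+g(x)}\Big)^2 .
\end{equation}
The identity $(a+b)^2-(a-b)^2=4ab$ gives
\begin{equation}\label{eq:gap}
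F(f)-F(g)=\frac4{2^n}\Big(\sum_{x:\,g(x)=f(x)}\sqrt{D(x)}\Big)\Big(\sum_{x:\,g(x)\ne f(x)}\sqrt{D(x)}\Big).
\end{equation}

\section{Dephasing a quantum example by thinning}
\label{sec:thin}

Random signs would turn a quantum example into a classical one on average. A learner, however, promises nothing on states with signed amplitudes. What we are free to change is the distribution. Deleting most points and enlarging the others preserves the diagonal of the state on average, and it shrinks the off-diagonal part.

\begin{definition}[Thinning]
Let $\mu>0$. For $x$ in the support of $D$, let $p_x=\min\{1,D(x)/\mu\}$, and let the $\xi_x$ be independent Bernoulli variables of mean $p_x$. The $\mu$-thinning of $D$ is the random distribution $D'$ with $D'(x)$ proportional to $\xi_xD(x)/p_x$. If all $\xi_x$ vanish, we set $D'=D$.
\end{definition}

We need Talagrand's inequality (\cite{talagrand}; see \cite{ledoux}, Corollary 4.10). If $G$ is a convex $L$-Lipschitz function of independent $[0,1]$-valued variables and $m$ is a median of $G$, then
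\begin{equation}\label{eq:tal}
\Pr[\,|G-m|>tL\,]\le4e^{-t^2/4}\qquad\text{for all }t\ge0.
\end{equation}

\begin{lemma}\label{lem:thin}
Let $D'$ be the $\mu$-thinning of $D$. For every $f$ there is a state $\bar\rho$, depending only on $f,D,\mu$, with the following properties.
\begin{enumerate}
\item[(a)] It has the same diagonal as $\rho_{f,D}$, and $\|\bar\rho-\rho_{f,D}\|_1\le2\|D\|_2^2/\mu$.
\item[(b)] For every fixed Hermitian $M$ with $\|M\|\le1$, the variable $Z=\Tr[M(\psi_{f,D'}-\bar\rho)]$ satisfies
\[
(\E Z^2)^{1/2}\le64\sqrt\mu,\qquad \Pr\big[\,|Z|>8(t+4)\sqrt\mu\,\big]\le8e^{-t^2/4}\quad\text{for all }t\ge0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ket v=\sum_x\xi_x\sqrt{D(x)/p_x}\,\ket{x,f(x)}$, so that $\ket{\psi_{f,D'}}=\ket v/\|v\|$ whenever $v\neq0$. Put $\ket u=\E\ket v$ and $\bar\rho=\E\proj v$. By independence,
\[
\bar\rho=\rho_{f,D}+\proj u-\sum_xp_xD(x)\proj{x,f(x)}.
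\]
The operator $\proj u$ and the sum that is subtracted from it are positive and have the same diagonal. Their common trace is $\sum_xp_xD(x)\le\|D\|_2^2/\mu$. This proves (a).

For $0\le E\le I$, consider $G_E=\|E^{1/2}v\|$ as a function of the variables $\xi_x$ with $p_x<1$. The remaining $\xi_x$ are constant. Each of these variables multiplies its own basis vector by $\sqrt\mu$, so $G_E$ is convex and $\sqrt\mu$-Lipschitz. Let $m_E$ be a median. Integrating \eqref{eq:tal} gives $\E(G_E-m_E)^2\le16\mu$. Hence the number
\[
b_E=(\E\,G_E^2)^{1/2}=\sqrt{\Tr(E\bar\rho)}\le1
\]
is within $4\sqrt\mu$ of $m_E$. The deviation $\delta_E=|G_E-b_E|$ therefore satisfies
\begin{equation}\label{eq:delta}
(\E\,\delta_E^2)^{1/2}\le8\sqrt\mu,\qquad \Pr[\delta_E>(t+4)\sqrt\mu]\le4e^{-t^2/4}.
\end{equation}

Now take $E=(I+M)/2$ and $a=\sqrt{\Tr(E\psi_{f,D'})}\le1$. We have $G_E=aG_I$, also when $v=0$, and $b_I=1$. Thus $|a-G_E|\le\delta_I$, and
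\[
|Z|=2|a^2-b_E^2|\le4|a-b_E|\le4(\delta_E+\delta_I).
\]
Part (b) follows from \eqref{eq:delta}.
\end{proof}

The two errors in Lemma~\ref{lem:thin} have orders $\|D\|_2^2/\mu$ and $\sqrt\mu$. The first is leftover coherence and the second is sampling noise. They balance at $\|D\|_2^{2/3}$. A learner of tolerance $\tau$ therefore cannot rely on coherence once $\|D\|_2$ is well below $\tau^{3/2}$.

\section{Distribution-free QSQ learning is equivalent to SQ learning}
\label{sec:equiv}

An SQ learner is already a QSQ learner, so only one direction needs proof. Lemma~\ref{lem:thin} handles distributions of small collision probability. We first show that a classical learner can reduce to that case by memorizing the heavy points.

\subsection{Removal of heavy points with Stat queries}

Testing separately whether each point has mass at least $\theta$ would require tolerance about $\theta$. We need to manage with tolerance about $\sqrt\theta$. For this we use the Hadamard form, due to Dwork and Yekhanin \cite{dy}, of the reconstruction attack of Dinur and Nissim \cite{dn}.

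\begin{lemma}\label{lem:had}
Let $\phi_1,\dots,\phi_r$ be $\mathsf{Stat}$ queries with disjoint supports, and let $u\in\mathbb R^r$ be the vector of their exact values. Fewer than $2r$ queries of tolerance $\tau'$ yield a vector $\hat u$ with $\|\hat u-u\|_2\le\tau'$.
\end{lemma}

\begin{proof}
Pad the list with zero functions to a length $R<2r$ that is a power of two. Let $W$ be an $R\times R$ Hadamard matrix with entries $\pm1$. Each function $\sum_iW_{ji}\phi_i$ is a valid query. The answers form a vector $Wu+e$ with $\|e\|_2\le\tau'\sqrt R$. Multiply it by $W^{-1}$, which has norm $1/\sqrt R$.
\end{proof}

We apply this inside a prefix search in the style of Kushilevitz and Mansour \cite{km}.

\begin{lemma}\label{lem:heavy}
Let $\alpha,\theta\in(0,1]$ and $\tau'=\frac\alpha4\sqrt{\theta/n}$. There is a deterministic algorithm that makes $O(n/\theta)$ $\mathsf{Stat}$ queries of tolerance $\tau'$ and outputs a set $H\subseteq\{0,1\}^n$ and labels $h_0:H\to\{0,1\}$ such that
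\[
\sum_{x\notin H}D(x)^2\le3\theta,\qquad \Pr_{x\sim D}[x\in H,\ h_0(x)\ne f(x)]\le\alpha/2 .
\]
\end{lemma}

\begin{proof}
For a prefix $w$, let $D(w)$ be the mass of the strings that begin with $w$. Let $H_0$ consist of the empty prefix. For $i=1,\dots,n$, use Lemma~\ref{lem:had} to estimate the masses of all one-bit extensions of the prefixes in $H_{i-1}$. Put an extension in $H_i$ if its estimate is at least $\theta$, and reject it otherwise. Set $H=H_n$.

At most $2/\theta$ prefixes of length $i$ have mass at least $\theta/2$. Every other member of $H_i$ has estimation error above $\theta/2$, so there are at most $4\tau'^2/\theta^2\le1/\theta$ of those. Hence $|H_i|\le3/\theta$, which bounds the number of queries.

Each $x\notin H$ has exactly one rejected prefix. Consequently $\sum_{x\notin H}D(x)^2$ is at most the sum of $D(w)^2$ over all rejected $w$. The rejected prefixes with $D(w)\le2\theta$ contribute at most $2\theta$, because their masses sum to at most one. A rejected prefix with $D(w)>2\theta$ has estimation error above $D(w)/2$, so such prefixes contribute at most $4\tau'^2$ at each level. The total is at most $2\theta+4n\tau'^2\le3\theta$.

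Finally, use Lemma~\ref{lem:had} to estimate $u(x)=(-1)^{f(x)}D(x)$ for $x\in H$, and read $h_0(x)$ from the sign of $\hat u(x)$. A wrong label implies $|\hat u(x)-u(x)|\ge D(x)$. By the Cauchy--Schwarz inequality, the wrongly labelled points have mass at most $\tau'\sqrt{3/\theta}\le\alpha/2$.
\end{proof}

\subsection{Simulation of QSQ learners with Stat queries}

Algorithm~\ref{alg} runs the quantum learner outside $H$ and answers each query from its diagonal alone. These answers may be far from the true values on the quantum example of the remaining distribution. We show that they are valid for a thinning of it, on which a distribution-free learner must also succeed. The thinning appears only in the analysis.

\begin{algorithm}
\caption{An SQ learner built from a $(q,\tau,\alpha,\beta)$-QSQ learner $\mathcal A$}
\label{alg}
\textbf{Parameters}
\[
\ell=\ln\frac{8(q+1)}\beta,\qquad \mu=\frac{\tau^2}{192^2\,\ell},\qquad \theta=\frac{\alpha^2\tau\mu}{96},\qquad \tau'=\frac\alpha4\sqrt{\frac\theta n}.
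\]
\textbf{Input} Access to $\mathsf{Stat}$ queries of tolerance $\tau'$.\\
\textbf{Output} A hypothesis $h$.
\begin{enumerate}
\item Obtain $H$ and $h_0$ from Lemma~\ref{lem:heavy}.
\item Obtain an estimate $\hat w$ of $w=\Pr_{x\sim D}[x\notin H]$. If $\hat w<\alpha$, set $h_1=0$ and go to Step 4.
\item Run $\mathcal A$. When it asks $M$, query $\phi(x,y)=\mathbf 1[x\notin H]\,\bra{x,y}M\ket{x,y}$, divide the answer by $\hat w$, and return the quotient. Let $h_1$ be the output of $\mathcal A$.
\item Output the function that equals $h_0$ on $H$ and $h_1$ elsewhere.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\tau\le\alpha\le1/2$, $0<\beta\le1/2$ and $\ell=\ln(8(q+1)/\beta)$. If $\mathcal C$ has a distribution-free $(q,\tau,\alpha,\beta)$-QSQ learner, then it has a distribution-free $(q',\tau',2\alpha,2\beta)$-SQ learner with
\[
q'=q+O\Big(\frac{n\ell}{\alpha^2\tau^3}\Big),\qquad
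\tau'=\Theta\Big(\frac{\alpha^2\,\tau^{3/2}}{\sqrt{n\ell}}\Big).
\]
\end{theorem}

\begin{proof}
The values of $q'$ and $\tau'$ are those of Algorithm~\ref{alg}. The points of $H$ contribute at most $\alpha/2$ to the error. If $\hat w<\alpha$, the other points have mass at most $\alpha+\tau'\le3\alpha/2$, and we are done.

Otherwise $w\ge\alpha/2$. Fix the outcome of Steps 1 and 2, and let $D_0$ be $D$ conditioned on $x\notin H$. It suffices to show that $\err_{D_0}(h_1)\le3\alpha/2$ with probability at least $1-2\beta$. By Lemma~\ref{lem:heavy},
\[
\|D_0\|_2^2\le12\theta/\alpha^2=\tau\mu/8 .
\]
The exact value of the query in Step 3 is $w\Tr(M\rho_{f,D_0})$. The number $a$ returned to $\mathcal A$ therefore satisfies
\begin{equation}\label{eq:ans}
|a-\Tr(M\rho_{f,D_0})|\le2\tau'/\hat w\le\tau/2 .
\end{equation}

Draw a $\mu$-thinning $D'$ of $D_0$, independently of the execution. Apply Lemma~\ref{lem:thin} with $t=2\sqrt\ell$, noting that $t+4\le6\sqrt\ell$. For each fixed $M$, except with probability $8e^{-\ell}=\beta/(q+1)$,
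\begin{equation}\label{eq:close}
\big|\Tr[M(\psi_{f,D'}-\rho_{f,D_0})]\big|\le\frac{2\|D_0\|_2^2}\mu+48\sqrt{\ell\mu}\le\frac\tau2 .
\end{equation}
The queries of $\mathcal A$ and its output $h_1$ are independent of $D'$. So with probability at least $1-\beta$, inequality \eqref{eq:close} holds for all the queries and for the projector onto the pairs $(x,y)$ with $y\ne h_1(x)$. Call this event $\mathcal G$. On $\mathcal G$, by \eqref{eq:ans}, every answer given to $\mathcal A$ is valid for $\psi_{f,D'}$ at tolerance $\tau$. On $\mathcal G$ we also have $\err_{D_0}(h_1)\le\err_{D'}(h_1)+\tau/2$.

For each value of $D'$, define an oracle that gives the answers of Step 3 as long as they are valid for $\psi_{f,D'}$, and exact answers from the first time that one is not. This is a valid oracle for $(f,D')$. Since $D'$ is independent of the coins of $\mathcal A$, running $\mathcal A$ against it gives a hypothesis of $D'$-error at most $\alpha$ with probability at least $1-\beta$. With the same coins, this run coincides with the run in Step 3 on $\mathcal G$. Hence $\err_{D_0}(h_1)\le\alpha+\tau/2\le3\alpha/2$ with probability at least $1-2\beta$.
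\end{proof}

The assumption $\tau\le\alpha$ can always be met by lowering the tolerance. Evaluating $\bra{x,y}M\ket{x,y}$ efficiently may require a quantum computer, which is why we make no claim about classical running time.

\begin{cor}\label{cor:four}
Fix $\epsilon\in(0,1]$ and a sequence of concept classes $(\mathcal C_n)$. Consider distribution-free learning with error $\alpha$ and failure probability $\beta$, and let ``polynomial'' mean $\poly(n,1/\alpha,1/\beta)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal C_n$ is learnable by a quantum $\epsilon$-LDP protocol with polynomially many parties.
\item[(ii)] $\mathcal C_n$ has a QSQ learner with $q$ and $1/\tau$ polynomial.
\item[(iii)] $\mathcal C_n$ has an SQ learner with $q$ and $1/\tau$ polynomial.
\item[(iv)] $\mathcal C_n$ is learnable by a classical $\epsilon$-LDP protocol with polynomially many parties.
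\end{enumerate}
More generally, a learner of any cost in one model gives a learner of polynomially related cost in each of the others, with $\alpha$ and $\beta$ multiplied by constants.
\end{cor}

\begin{proof}
Given a quantum protocol with $N$ parties, simulate each measurement by (S1) to within distance $\beta/N$, and abort after $O(N/\beta)$ queries. By Markov's inequality the total failure probability is at most $3\beta$. This gives (i)$\Rightarrow$(ii). Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii). Applying (S2) to each query, with failure probability $\beta/q$ and fresh parties, gives (iii)$\Rightarrow$(iv). For (iv)$\Rightarrow$(i), each party measures her example in the computational basis and applies the classical randomizer.
\end{proof}

Parities, $\lceil\log_2n\rceil$-juntas and polynomial-size DNF formulae have no polynomial SQ learner, even under the uniform distribution \cite{bfjkmr}. By Corollary~\ref{cor:four}, none of the locally private learners for these classes in (\cite{ak}, Section 4.1) can be made distribution-free with polynomially many parties.

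\section{Learning quadratic forms and parities under unknown distributions}

We now give two classes for which thinning yields the right bound. In both, the matching algorithm maximizes the overlap $F$ of \eqref{eq:F}. By \eqref{eq:gap}, the target is a maximizer whatever the distribution is.

\subsection{Optimality of the exponent $3/2$}
\label{sec:quad}

Let $\mathcal Q_n=\{x\mapsto x^{\mathsf T}Ax \bmod 2: A\in\F_2^{n\times n}\}$. This is the class that separates local privacy from separable measurements in \cite{ak}, through the exponential QSQ lower bound of \cite{ahs}. We allow $2^{O(n)}$ queries. That is polynomial in the inverse tolerances below, and far smaller than $|\mathcal Q_n|=2^{\Theta(n^2)}$.

\begin{prop}\label{prop:qupper}
For every fixed $\alpha\in(0,1/2]$, the class $\mathcal Q_n$ has a deterministic distribution-free QSQ learner with error $\alpha$, $O(4^n)$ queries and tolerance $\tau=\frac1{15}\alpha^{5/3}(n2^n)^{-1/3}$.
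\end{prop}

\begin{proof}
Query $P\otimes\proj-$ for each of the $4^n$ Pauli operators $P$. As in direct fidelity estimation \cite{fl}, the answers determine all the overlaps that we need. Indeed, for $g\in\mathcal Q_n$,
\[
\proj{\chi_g}=\frac1{2^n}\sum_{a\in\F_2^n}\ \sum_x(-1)^{g(x+a)+g(x)}\ket{x+a}\bra x .
\]
The exponent is affine in $x$, so each inner sum has the form $\pm X^aZ^b$. It is also Hermitian, so it is a Pauli operator up to sign. By \eqref{eq:F}, we obtain every $F(g)$ to within $2\tau$.

Let $g$ maximize the estimate. Then $F(f)-F(g)\le4\tau$, so one of the two sums in \eqref{eq:gap} is at most $\sqrt{\tau2^n}$. In other words, one of $g$ and $g\oplus1$ errs on a set $B$ with $\sum_{x\in B}\sqrt{D(x)}\le\sqrt{\tau2^n}$.

Next apply Lemma~\ref{lem:heavy} with $\theta=16n\tau^2/\alpha^2\le1$. It uses tolerance $\tau$ and $O(n/\theta)=O(4^n)$ queries. H\"older's inequality gives
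\[
\sum_{x\in B\setminus H}D(x)\le\Big(\sum_{x\in B}\sqrt{D(x)}\Big)^{2/3}\Big(\sum_{x\notin H}D(x)^2\Big)^{1/3}
\le\Big(\frac{48\,n2^n\tau^3}{\alpha^2}\Big)^{1/3}\le\frac\alpha4 .
\]
Form two hypotheses that equal $h_0$ on $H$, and equal $g$ or $g\oplus1$ elsewhere. One of them has error at most $3\alpha/4$. Query both errors and output the hypothesis with the smaller estimate. Its error is at most $3\alpha/4+2\tau\le\alpha$.
\end{proof}

The classical lower bound follows the usual adversary argument \cite{kearns,bfjkmr}, with the tail estimate of Appendix~\ref{app}.

\begin{prop}\label{prop:clower}
Fix $\delta\in(0,1/2)$ and let $n$ be large. Suppose that $q$ $\mathsf{Stat}$ queries of tolerance $2^{-(1/2-\delta)n}$ suffice to learn $\mathcal Q_n$ under the uniform distribution, with error $1/4$ and probability $1/2$. Then $q+1\ge2^{\delta^2n^2}/16$.
\end{prop}

\begin{proof}
Let $\tau<1/2$ denote the tolerance. Write a query as $\phi(x,y)=\phi_0(x)+(-1)^y\phi_1(x)$, where $|\phi_1|\le1$. Consider the oracle that answers $\E_x\phi_0(x)$ whenever this is valid, and answers exactly otherwise.

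Fix the learner's coins and follow the run in which every answer is $\E_x\phi_0(x)$. Its queries and its output $h$ do not depend on $f$. The actual run leaves this one only if $|\E_x\phi_1(x)(-1)^{f(x)}|>\tau$ for one of these queries. If it does not leave, it succeeds only if $\E_x(-1)^{h(x)+f(x)}\ge1/2>\tau$. By Lemma~\ref{lem:tail}, the success probability for a random $f\in\mathcal Q_n$ is at most $8(q+1)2^{-\delta^2n^2}$. Averaging over the coins proves the claim.
\end{proof}

\begin{theorem}\label{thm:opt}
Consider distribution-free learning of $\mathcal Q_n$ with $2^{O(n)}$ queries, error $1/8$ and failure probability $1/4$. The largest possible tolerance is $2^{-n/3\pm o(n)}$ for QSQ learners and $2^{-n/2\pm o(n)}$ for SQ learners.

Moreover, for every constant $0<c<3/2$, Theorem~\ref{thm:main} becomes false if $\tau'$ is replaced by $\tau^c/\poly(n,\log q)$. This holds even for constant $\alpha,\beta$ and with $q'=\poly(q,n,1/\tau)$.
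\end{theorem}

\begin{proof}
Classically, apply Lemma~\ref{lem:had} to estimate $(-1)^{f(x)}D(x)$ at all $2^n$ points, and output the signs. As in Lemma~\ref{lem:heavy}, tolerance $2^{-n/2}/8$ gives error at most $1/8$. Proposition~\ref{prop:clower} gives the matching limit.

Proposition~\ref{prop:qupper} supplies the quantum learner. Suppose that tolerance $2^{-(1/3-\delta)n}$ were sufficient for some fixed $\delta\in(0,1/3)$. Theorem~\ref{thm:main} would give an SQ learner with $2^{O(n)}$ queries, error $1/4$, failure probability $1/2$ and tolerance $2^{-(1/2-3\delta/2)n}/\poly(n)$. This contradicts Proposition~\ref{prop:clower}.

Finally, a simulation with exponent $c$, applied to Proposition~\ref{prop:qupper}, would give such an SQ learner with tolerance $2^{-cn/3-o(n)}$. Since $c/3<1/2$, this contradicts Proposition~\ref{prop:clower} as well.
\end{proof}

\subsection{Private multi-party learning of parities}
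\label{sec:parity}

Let $f_s(x)=s\cdot x\bmod2$. Call $D$ \emph{$\kappa$-bounded} if $D(x)\le\kappa2^{-n}$ for all $x$. Following (\cite{ak}, Section 5.2), we allow label noise of rate $\eta$. Party $i$ then holds
\[
\sum_x\sqrt{D(x)}\,\ket{x,f_s(x)\oplus e^i_x},
\]
where all the bits $e^i_x$ are independent and have mean $\eta$. The setting of \cite{ak} is $\kappa=1$ and $\eta=1/10$.

\begin{theorem}\label{thm:parity}
Fix $\eta\in[0,1/2)$. Let $n$ be large, $0<\epsilon\le1$ and $1\le\kappa\le2^{n/3}$. Let $N^*$ be the least number of parties in a quantum $\epsilon$-LDP protocol that learns parities with error $1/4$ and probability $2/3$ under every $\kappa$-bounded distribution. Then
\[
\Omega\Big(\frac{\kappa^2}{\epsilon^2}\Big(1+\log\frac{2^n}{\kappa^3}\Big)\Big)\le N^*\le O\Big(\frac{n\kappa^2}{\epsilon^2}\Big).
\]
In particular, $N^*=\Theta(n\kappa^2/\epsilon^2)$ if $\kappa\le2^{(1/3-\delta)n}$ for a fixed $\delta>0$. Distribution-free learning of parities requires $\Omega(2^{2n/3}/\epsilon^2)$ parties.
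\end{theorem}

\begin{proof}
\emph{Upper bound.} We combine Fourier sampling with a one-bit frequency estimator of the kind used by Bassily and Smith \cite{bs}. Let $\gamma=1-2\eta$ and $c=\tanh(\epsilon/2)$. A party applies a Hadamard gate to every qubit and measures, obtaining $(z,b)\in\F_2^n\times\{0,1\}$. Averaging \eqref{eq:F} over her noise gives
\[
\Pr[z=t,\ b=1]=\tfrac12\big(\gamma^2F(f_t)+(1-\gamma^2)2^{-n}\big).
\]
Using a fresh public uniform $a\in\F_2^n$, she announces a random sign $y$ of mean $c\,b\,(-1)^{a\cdot z}$. This is $\epsilon$-LDP because $(1+c)/(1-c)=e^\epsilon$. For each $t$ we have $\E[y(-1)^{a\cdot t}]=c\Pr[z=t,b=1]$. By Hoeffding's inequality and a union bound, $O(n\kappa^2/\epsilon^2)$ parties determine all the values $F(f_t)$ to within $1/(4\kappa)$, with probability $5/6$.

Let $t$ maximize the estimate, and put $r=\err_D(f_t)$. Since $\sqrt{D(x)}\ge D(x)\sqrt{2^n/\kappa}$, identity \eqref{eq:gap} gives
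\[
\frac{4r(1-r)}\kappa\le F(f_s)-F(f_t)\le\frac1{2\kappa}.
\]
Hence $r\le1/4$ or $r\ge3/4$. To decide which, $O(1/\epsilon^2)$ further parties measure in the computational basis, obtain $(x,b)$, and announce a sign of mean $c(-1)^{b+t\cdot x}$. These signs have expectation $c\gamma(1-2r)$. Their majority selects the better of $f_t$ and $f_t\oplus1$ with probability $5/6$.

\medskip
\emph{Lower bound.} A party with a clean example can add the noise herself, and an LDP measurement preceded by a channel is still LDP. We may therefore take $\eta=0$.

Let $p=\min\{1,2/\kappa\}$ and $\mu=2^{-n}/p\le\kappa2^{-n}$. Draw $\vartheta=(s,D')$, where $s$ is uniform and $D'$ is an independent $\mu$-thinning of the uniform distribution $U$. Each point survives with probability $p$, and $D'$ is uniform on the survivors. By Chebyshev's inequality, $D'$ is $\kappa$-bounded with probability $1-o(1)$. A correct protocol with $N$ parties thus succeeds on this random instance with probability at least $2/3-o(1)$.

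Let $\omega=I/2^{n+1}$, and let $\bar\rho_s$ be the state given by Lemma~\ref{lem:thin}. Decompose
\[
\psi_{f_s,D'}-\omega=(\bar\rho_s-\rho_{f_s,U})+\Delta_\vartheta,\qquad
\Delta_\vartheta=(\psi_{f_s,D'}-\bar\rho_s)+(\rho_{f_s,U}-\omega).
\]
The operator $\bar\rho_s-\rho_{f_s,U}$ has zero diagonal and trace norm at most $2p$. For fixed $M$ with $\|M\|\le1$, the number $\Tr[M(\rho_{f_s,U}-\omega)]$ is the Fourier coefficient at $s$ of a function bounded by one. By Parseval's identity its mean square is at most $2^{-n}$. Together with Lemma~\ref{lem:thin}(b), this gives
\begin{equation}\label{eq:var}
\E_\vartheta\,(\Tr M\Delta_\vartheta)^2\le V:=65^2\,\kappa2^{-n}.
\end{equation}

Consider one $\epsilon$-LDP measurement $\mathcal M$, and discard its zero elements. If $c_y>0$ is the least eigenvalue of $\mathcal M_y$, then $\mathcal M_y=c_y(I+(e^\epsilon-1)E_y)$ with $0\le E_y\le I$, and $\sum_yc_y\le1$. We bound the relative entropy much as in \cite{djw} and (\cite{ak}, Lemma 3.1), but we keep the operators $E_y$ and do not pass to the trace distance. Since relative entropy is at most the $\chi^2$-divergence,
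\begin{align}
\mathrm{KL}\big(\mathcal M(\psi_{f_s,D'})\,\|\,\mathcal M(\omega)\big)
&\le(e^\epsilon-1)^2\sum_yc_y\big(\Tr[E_y(\psi_{f_s,D'}-\omega)]\big)^2\notag\\
&\le(e^\epsilon-1)^2\Big(8p^2+2\sum_yc_y(\Tr E_y\Delta_\vartheta)^2\Big).\label{eq:kl}
\end{align}

We cannot insert \eqref{eq:var} directly, because an adaptively chosen measurement is correlated with $\vartheta$. We therefore stop the protocol before that correlation grows large. Let $P$ be the joint law of $\vartheta$, the public coins and the messages. Let $P_0$ be the corresponding law when every party holds $\omega$. Under $P_0$ the transcript is independent of $\vartheta$. Let $L_i=\ln(dP/dP_0)$ be the log-likelihood ratio after $i$ messages, so that $L_0=0$. Put
\[
\lambda=10+\tfrac12\ln(2^n/\kappa^3),\qquad T=\min\{i:L_i>\lambda\},
\]
with $T=\infty$ if there is no such $i\le N$. Then $e^\lambda V=O((\kappa2^n)^{-1/2})$. This is $o(1)$, and it is $O(\kappa^{-2})$ because $2^n\ge\kappa^3$.

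Success means that $\Tr(M_h\psi_{f_s,D'})\ge1/2$, where $M_h=\sum_{x,b}(-1)^{b+h(x)}\proj{x,b}$. This operator is diagonal and traceless, so the condition reads $\Tr(M_h\Delta_\vartheta)\ge1/2$. By \eqref{eq:var}, its probability under $P_0$ is at most $4V$. Hence
\[
P[\text{success and }T=\infty]\le4e^\lambda V=o(1),
\]
and so $P[T\le N]\ge1/2$ for large $n$. Write $L=L_{\min\{T,N\}}$. Since $\E_Pe^{-L}=1$, the negative part of $L$ has expectation at most one. Therefore
\begin{equation}\label{eq:low}
\E_PL\ge\lambda/2-1\ge2\lambda/5 .
\end{equation}

On the other hand, $\E_PL=\sum_{i\le N}\E_P[\mathbf 1_{T\ge i}K_i]$, where $K_i$ is the left side of \eqref{eq:kl} for the $i$-th measurement. The event $T\ge i$ is determined by $\vartheta$ and the transcript before message $i$, and on it $L_{i-1}\le\lambda$. We may thus bound the expectation of the last sum in \eqref{eq:kl} on this event by $e^\lambda$ times its expectation under $P_0$, where \eqref{eq:var} applies. This gives
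\[
\E_PL\le N(e^\epsilon-1)^2(8p^2+2e^\lambda V)=O(N\epsilon^2/\kappa^2).
\]
Comparing with \eqref{eq:low}, we obtain $N=\Omega(\lambda\kappa^2/\epsilon^2)$, as claimed.
\end{proof}

Theorem~\ref{thm:opt} settles the exponent for the tolerance. We have not determined the best polynomial relating the numbers of quantum and classical parties in Corollary~\ref{cor:four}, nor the number of parties needed for parities when $\kappa>2^{n/3}$.

\appendix
\section{Correlation with a random quadratic form}
\label{app}

The following estimate comes from a standard moment computation, in which the surviving terms correspond to self-orthogonal subspaces.

\begin{lemma}\label{lem:tail}
Let $\phi:\F_2^n\to[-1,1]$, let $A$ be uniform in $\F_2^{n\times n}$, and let $Y=\E_x\,\phi(x)(-1)^{x^{\mathsf T}Ax}$ with $x$ uniform. For every $\delta>0$,
\[
\Pr_A\big[\,|Y|>2^{-(1/2-\delta)n}\,\big]\le8\cdot2^{-\delta^2n^2}.
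\]
\end{lemma}

\begin{proof}
Let $t\ge1$ be an integer, and let $X$ be a uniform $2t\times n$ matrix over $\F_2$ with rows $x_1,\dots,x_{2t}$. The average of $(-1)^{\sum_ix_i^{\mathsf T}Ax_i}$ over $A$ is one if $X^{\mathsf T}X=0$, and zero otherwise. Since $|\phi|\le1$, we get $\E Y^{2t}\le\Pr[X^{\mathsf T}X=0]$.

If $X^{\mathsf T}X=0$, the columns of $X$ span a self-orthogonal subspace of $\F_2^{2t}$, so they lie in some subspace of dimension $t$. There are at most $4\cdot2^{t^2}$ such subspaces, and each contains all $n$ columns with probability $2^{-tn}$. Hence $\E Y^{2t}\le4\cdot2^{t^2-tn}$. By Markov's inequality, the probability in the statement is at most $4\cdot2^{(t-\delta n)^2-\delta^2n^2}$. Take $t=\lceil\delta n\rceil$.
\end{proof}

\end{document}
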